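\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Spectral Top-Down Recovery\\ for Latent Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Top-Down Recovery (STDR) reconstructs a latent tree by splitting its
terminal nodes according to the signs of a Fiedler vector, recovering the two
parts recursively, and merging them. Aizenbud et al.\ proved that, given exact
similarities, the split always corresponds to an edge of the tree and the
algorithm returns the correct tree. Their proof builds an auxiliary weighted
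tree by an iterative procedure, and then applies a theorem of Stone and Griffing
on Schur complements. Here, we give a short proof that needs neither ingredient.
For any edge of the tree, adding one explicit rank-one matrix to the shifted
Laplacian makes it block diagonal. One of the two blocks must be positive
semi-definite, and this forces the Fiedler vector to have constant sign on that
side of the edge. The proof is self-contained, and covers repeated eigenvalues
and zero entries.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a latent tree model, the observed variables sit at the terminal nodes of an
unknown tree, whose other nodes are hidden. Recovering this tree is a basic
problem in phylogenetics and machine learning. When the tree is large, it is
natural to divide the terminal nodes into smaller groups and treat each group
separately. The resulting pieces are easiest to reassemble if every division
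corresponds to cutting a single edge.

Aizenbud et al.\ \cite{stdr} showed that such a division can be read off one
eigenvector. They weight each pair of terminal nodes by the similarity measure of
\cite{snj}, and split the nodes by their signs in the Fiedler vector of the
resulting graph. Their central result, \cite[Theorem 4.2]{stdr}, states that the
two parts are separated by an edge, for every binary tree and all admissible
parameters. Together with a rule for merging subtrees, it shows that their
algorithm, Spectral Top-Down Recovery (STDR), is exact when the similarities are
exact \cite[Theorem 4.1]{stdr}.

The proof in \cite{stdr} has two substantial components. The first constructs a
\textit{twin tree}, with the same topology but new weights, whose Laplacian has
the Laplacian of the similarity graph as a Schur complement. The hidden nodes are
inserted one at a time by two coupled reweighting procedures, each with its own
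proof of correctness \cite[Appendix E]{stdr}. The second is a theorem of Stone
and Griffing \cite{stone}, which carries Fiedler's results on trees
\cite{fiedler} over to such Schur complements. Recently, Reshef et al.\
\cite{sdsr} extended the partition theorem to species trees, by a reduction to
\cite[Theorem 4.2]{stdr}. We are not aware of another proof of that theorem.

\paragraph{Contributions and outline}
We prove both theorems directly, using only the spectral theorem for symmetric
matrices. Let $L$ be the Laplacian of the similarity graph, and let $v$ be a
Fiedler vector with eigenvalue $\lambda$. The proof of the partition theorem has
three steps.
\begin{itemize}
\item[(i)] Decoupling: if $z$ lists the similarities of the terminal nodes to a
point inside an edge, then $L-\lambda I+zz^T$ is block diagonal, with one block
for each side of the edge.
\item[(ii)] Positivity: one of the blocks is positive semi-definite, and $v$ has
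constant sign on the corresponding side.
\item[(iii)] Orientation: directing every edge away from such a side leads to a
node where the signs separate.
\end{itemize}
Sections \ref{sec:setup} and \ref{sec:algorithm} recall the model and the
algorithm. Section \ref{sec:partition} carries out the three steps, and Section
\ref{sec:merging} treats the merging step and the recursion. The finite sample
bounds of \cite{stdr} are separate results, which we do not revisit.

\section{Problem setup}\label{sec:setup}

Let $\T$ be an unrooted binary tree, so that each non-terminal node has degree
three, and let $m$ be its number of terminal nodes. The nodes carry random
variables over a common finite alphabet, which form a Markov random field on
$\T$. For two nodes $a,b$, let $P(a|b)$ be the matrix of conditional
probabilities of $a$ given $b$. As in \cite{stdr}, we assume that
\begin{equation}\label{eq:assumption}
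0<\det P(a|b)<1 \qquad \text{whenever $a$ and $b$ are adjacent.}
\end{equation}
The goal is to determine $\T$ from the distribution of its terminal nodes.

\begin{definition}[sides and clans]
Deleting an edge $e$ divides the terminal nodes into two sets $A(e)$ and $B(e)$,
the sides of $e$. We say that $e$ separates the nodes of one side from those of
the other. A clan is a side of some edge, and its root is the endpoint of that
edge which lies on that side.
\end{definition}

Throughout, inequalities between vectors are entrywise, and $w_A$ is the
restriction of a vector $w$ to a set $A$. A vector has \textit{constant sign} if
its entries are all positive, all negative, or all zero.

\section{The spectral top-down approach}\label{sec:algorithm}

We first describe the similarity matrix, with the one property of it that drives
the proofs, and then the algorithm of \cite{stdr}.

\subsection{The similarity matrix}\label{sec:similarity}

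Following \cite{snj}, the similarity of two nodes is
$S(a,b)=\sqrt{\det P(a|b)\det P(b|a)}$. If $b$ lies on the path from $a$ to $c$,
the Markov property gives $P(a|c)=P(a|b)P(b|c)$, and so $S(a,c)=S(a,b)S(b,c)$.
Thus, by Eq.\ \eqref{eq:assumption}, \textit{every edge has a weight in $(0,1)$,
and $S(a,b)$ is the product of the weights on the path from $a$ to $b$.} Nothing
else about the model is used, and all results below hold for any binary tree
weighted in this way. We write $S(A,B)$ for the matrix of similarities between
two sets of nodes, and $S$ for the $m\times m$ matrix of similarities between
terminal nodes.

To \textit{subdivide} an edge is to insert a node $h$ into it and to split its
weight into two factors in $(0,1)$, for example two square roots. This leaves
all existing similarities unchanged.

\begin{lemma}\label{lem:edge}
Subdivide an edge $e$ by a node $h$, and let $z(x)=S(x,h)>0$. Then any two
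distinct terminal nodes satisfy $z(x)z(y)\le S(x,y)$, with equality if and only
if $e$ separates $x$ from $y$.
\end{lemma}

\begin{proof}
Let $g$ be the node where the paths from $x$ and from $y$ to $h$ first meet. Then
$z(x)z(y)=S(x,y)S(g,h)^2$. If $e$ separates $x$ from $y$, then $g=h$. Otherwise
$g\ne h$, and $S(g,h)<1$.
\end{proof}

\subsection{Partitioning, recursion and merging}\label{sec:steps}

\begin{definition}[Laplacian and Fiedler vector]
The Laplacian of the similarity graph is $L=D-S$, where $D$ is the diagonal
matrix of row sums of $S$. A Fiedler vector is any eigenvector $v$ of $L$ for its
second smallest eigenvalue $\lambda$.
\end{definition}

Since $w^TLw=\frac12\sum_{x,y}S(x,y)(w(x)-w(y))^2$, the smallest eigenvalue of
$L$ is zero, and its eigenspace is spanned by the all-ones vector $\one$. Hence
\begin{equation}\label{eq:rayleigh}
v\perp\one, \qquad\text{and}\qquad w^T(L-\lambda I)w\ge0 \quad\text{for all } w\perp\one .
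\end{equation}

STDR takes a threshold $\tau\ge1$ and a subroutine Alg for small trees. If
$m\le\tau$, it calls Alg. Otherwise, it forms the partition
\begin{equation}\label{eq:partition}
C_1=\{x: v(x)\ge0\}, \qquad C_2=\{x: v(x)<0\},
\end{equation}
and recursively computes unrooted trees $\T_1$ and $\T_2$ from $S(C_1,C_1)$ and
$S(C_2,C_2)$. To merge them, it takes the leading left singular vector $u$ of
$S(C_1,C_2)$, and inserts a root into the edge $e$ of $\T_1$ that minimizes
\begin{equation}\label{eq:score}
d(e)=\min_{\alpha\in\mathbb R}
\frac{\|S(A(e),B(e))-\alpha\,u_{A(e)}u_{B(e)}^T\|_F}{\|S(A(e),B(e))\|_F}.
\end{equation}
It roots $\T_2$ in the same way, with $C_1$ and $C_2$ exchanged, and joins the
two roots by an edge. A tree with a single node serves as its own root.

The next definition describes what the recursion and the merging step ought to
find.

\begin{definition}[induced tree and placeholder edge]\label{def:induced}
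Let $C$ be a clan with root $h$. Delete the edge that defines $C$, and keep the
component of $h$. If $|C|\ge2$, replace $h$ and its two remaining edges by a
single edge $e^\ast$, the placeholder edge, whose weight is the product of their
weights. The result is the tree induced by $C$.
\end{definition}

The induced tree is again binary with weights in $(0,1)$, and its similarity
matrix is $S(C,C)$.

\section{Correct tree recovery}\label{sec:recovery}

We now prove that STDR is exact in the population setting. Theorems
\ref{thm:recovery}, \ref{thm:partition} and \ref{thm:merging} are the results
with the same numbers in \cite{stdr}.

\begin{theorem}\label{thm:recovery}
Suppose that STDR is run on the exact matrix $S$, and that every call to Alg
returns the correct tree on its input nodes. Then the output of STDR is $\T$.
\end{theorem}

We treat the partition and the merging steps in turn, and then combine them by
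induction.

\subsection{Consistency of the partition step}\label{sec:partition}

\begin{theorem}\label{thm:partition}
Let $\T$ have $m\ge2$ terminal nodes, and let $v$ be any Fiedler vector of $L$.
Then the sets $C_1,C_2$ of Eq.\ \eqref{eq:partition} are the two sides of an edge
of $\T$. In the terminology of \cite{stdr}, they are adjacent clans.
\end{theorem}

Before the proof, we note the origins of its tools. Splitting a matrix into two
blocks by a rank-one correction is the device behind Cuppen's method for
tridiagonal eigenproblems \cite{cuppen}. For the Laplacian of a tree itself,
Kirkland, Neumann and Shader \cite{kns} locate the sign change of a Fiedler
vector by comparing matrices attached to the branches, with rank-one corrections
at an edge. Directing the edges of a tree in order to find a central node is a
standard argument, see \cite[Chapter 12]{diestel}. Our contribution is the choice
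of the matrix in Eq.\ \eqref{eq:Q}, which makes these ideas apply directly to the
complete graph on the terminal nodes.

The theorem follows from a statement about a single edge.

\begin{lemma}\label{lem:side}
Every edge of $\T$ has a side on which $v$ has constant sign.
\end{lemma}

To prove it, we use the following auxiliary lemma. It is a special case of
classical facts on irreducible $M$-matrices \cite[Chapter 6]{berman}, and we
include its proof.

\begin{lemma}\label{lem:sign}
Let $M$ be a symmetric positive semi-definite matrix whose off-diagonal entries
are strictly negative. If $Mw\ge0$, then $w$ has constant sign.
\end{lemma}

\begin{proof}
Write $w=p-q$, where $p,q\ge0$ have disjoint supports. Then $q^TMp\le0$, and so
\[
q^TMq=q^TMp-q^TMw\le0 .
\]
As $M$ is positive semi-definite, $Mq=0$, and hence $Mp=Mw\ge0$. But a nonzero
vector $y\ge0$ with $y_i=0$ has $(My)_i<0$. Thus each of $p$ and $q$ is either
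zero or positive in every entry, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:side}]
Fix an edge with sides $A$ and $B$, take $z$ as in Lemma \ref{lem:edge}, and set
\begin{equation}\label{eq:Q}
Q=L-\lambda I+zz^T .
\end{equation}
For $x\ne y$ we have $Q(x,y)=z(x)z(y)-S(x,y)$. By Lemma \ref{lem:edge}, $Q$ is
block diagonal, and its two blocks $Q_A,Q_B$ have strictly negative off-diagonal
entries.

If both blocks had a negative eigenvalue, $Q$ would be negative definite on a
two-dimensional subspace. Such a subspace contains a nonzero $w\perp\one$,
whereas $w^TQw\ge w^T(L-\lambda I)w\ge0$ by Eq.\ \eqref{eq:rayleigh}. So one
block, say $Q_A$, is positive semi-definite.

The claim is the same for $v$ and $-v$, so we may assume that $z^Tv\ge0$. Since
$Lv=\lambda v$,
\[
Q_Av_A=(z^Tv)\,z_A\ge0 .
\]
By Lemma \ref{lem:sign}, $v_A$ has constant sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
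Using Lemma \ref{lem:side}, direct each edge away from a side on which $v$ has
constant sign. A tree has more nodes than edges, so some node $h$ has no outgoing
edge. Then $v$ has constant sign on the far side of every edge at $h$. These
sides, together with $\{h\}$ if $h$ is terminal, partition the terminal nodes
into at most three clans, each contained in $C_1$ or in $C_2$. Both $C_1$ and
$C_2$ are nonempty, because $v\ne0$ and $v\perp\one$. Hence one of them consists
of exactly one of these clans, and the other is its complement.
\end{proof}

\begin{remark}
The same proof applies to the normalized Laplacian $D^{-1/2}LD^{-1/2}$. Write its
Fiedler vector as $D^{1/2}v$, which has the same signs as $v$, and let $\lambda$
be its eigenvalue. Then $Lv=\lambda Dv$, and Eq.\ \eqref{eq:rayleigh} holds with
$D$ in place of $I$ and the positive vector $D\one$ in place of $\one$. It
suffices to take $Q=L-\lambda D+zz^T$, whose off-diagonal entries are unchanged.
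\end{remark}

\subsection{Correctness of the merging step}\label{sec:merging}

The merging step also follows from Lemma \ref{lem:edge}. The argument is a
qualitative form of the computation used in \cite[Section 5.2]{stdr} to bound
the score from below.

\begin{theorem}\label{thm:merging}
Let $C_1,C_2$ be the sides of an edge of $\T$, with $|C_1|\ge2$. Let $\T_1$ be
the tree induced by $C_1$, and $e^\ast$ its placeholder edge. Then $d(e^\ast)=0$,
and $d(e)>0$ for every other edge $e$ of $\T_1$.
\end{theorem}

\begin{proof}
Let $h$ be the root of $C_1$, and let $z=S(C_1,h)$. Since
$S(C_1,C_2)=z\,S(h,C_2)$, the vector $u$ is a nonzero multiple of $z$. Thus
$d(e)=0$ if and only if the ratio
\[
\rho(x,y)=\frac{S(x,y)}{z(x)z(y)}
\]
is constant on $A(e)\times B(e)$. The node $h$ subdivides the edge $e^\ast$ of
$\T_1$. By Lemma \ref{lem:edge} applied to $\T_1$, we have $\rho(x,y)=1$ if
$e^\ast$ separates $x$ from $y$, and $\rho(x,y)>1$ otherwise. In particular,
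$d(e^\ast)=0$.

For $e\ne e^\ast$, label the sides so that $B(e)\subseteq B(e^\ast)$. The
inclusion is strict, as $\T_1$ has no node of degree two. Choose $y\in B(e)$,
$x\in A(e^\ast)$ and $x'\in B(e^\ast)\setminus B(e)$. Then $x,x'\in A(e)$ and
$\rho(x,y)=1<\rho(x',y)$, so $d(e)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
We use induction on $m$. For $m\le\tau$, the claim is the assumption on Alg. For
$m>\tau$, Theorem \ref{thm:partition} shows that $C_1$ and $C_2$ are the sides of
an edge. Their induced trees have fewer than $m$ terminal nodes, and have
similarity matrices $S(C_1,C_1)$ and $S(C_2,C_2)$. By induction, the recursive
calls return these two trees. In each of them that is not a single node, Theorem
\ref{thm:merging} shows that the root is inserted into the placeholder edge.
Inserting and joining the roots therefore undoes the operations of Definition
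\ref{def:induced}, and yields $\T$.
\end{proof}

\end{document}
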